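\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{How robust are neural SDE price bounds? The role of the correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

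\begin{document}
\maketitle

\begin{abstract}
Calibrated neural stochastic differential equations (neural SDEs) are used to produce robust bounds on option prices. We ask whether these bounds reach the model-free ones when the networks are arbitrarily large. For the usual architecture, with one autonomous volatility factor and a constant correlation $\rho$, the answer is governed by $\rho$. The single factor reproduces the joint price laws of all multi-factor and rough local-stochastic volatility models with this correlation. Yet these laws are dense in the martingale laws only if $|\rho|=1$, and the approximation error is of exact order $\arccos|\rho|$. We exhibit an option whose model-free lower bound is $0$ and whose neural SDE lower bound is exactly $\frac1\pi\arccos|\rho|$. For every $|\rho|<1$ we determine all attainable binary trees, and we prove that both model-free bounds for a discretely monitored variance swap are missed in a market with Black-Scholes marginals. The obstructions hold for every prior and every network size.
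\end{abstract}

\noindent\textbf{Keywords:} neural SDE $\cdot$ robust pricing $\cdot$ local-stochastic volatility $\cdot$ martingale optimal transport $\cdot$ noise stability

\section{Introduction}

Prices of liquid options do not determine the price of an exotic one. The model-free answer to this problem is the interval of prices over all calibrated martingale laws \cite{BHP}. Neural SDEs offer a computational alternative. One may optimize the exotic price over calibrated networks \cite{GSSSZ}, or sample the weights from a posterior distribution and read off the resulting range, as proposed by Cuchiero, Flonner and Kurt \cite{CFK}. The second paper supports its model class by a universal approximation theorem.

The targets in that theorem have the same structure as the model: the volatility factor is one-dimensional, its dynamics do not involve the price, and its noise has a constant correlation $\rho$ with the noise of the price. This leaves open how much model risk the structure itself excludes. \emph{Which martingale laws can such a neural SDE approximate, and do its robust bounds approach the model-free bounds as the networks grow?}

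Let $\cA_\rho$ be the closure of the joint laws that these neural SDEs generate at finitely many dates. We prove the following.
\begin{enumerate}
\item The dimension and the Markov property of the factor cost nothing. The set $\cA_\rho$ contains the laws of all local-stochastic volatility models with exogenous volatility and correlation at most $|\rho|$ (Theorem~\ref{thm:factor}).
\item Every square integrable martingale law is within $O(\arccos|\rho|)$ of $\cA_\rho$, and $\cA_{\pm1}$ consists of all martingale laws (Theorem~\ref{thm:rate}).
\item This order is sharp. An explicit Lipschitz payoff has minimal price $\frac1\pi\arccos|\rho|$ over $\cA_\rho$. In particular $\cA_\rho$ increases strictly with $|\rho|$ (Theorem~\ref{thm:arccos}).
\item For $|\rho|<1$, a binary tree belongs to $\cA_\rho$ if and only if none of its branches jumps over a node (Theorem~\ref{thm:tree}).
\item The gap appears for a standard product. With Black-Scholes marginals and any $|\rho|<1$, neither model-free bound for a two-date variance swap is attained in $\cA_\rho$ (Theorem~\ref{thm:swap}).
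\end{enumerate}
The mechanism is as follows. Given the factor, price paths cannot cross. Path dependence that violates this order must therefore be stored in the factor. But the factor sees the price only through a correlated noise, and Gaussian noise stability limits what it can learn.

\subsection{Relation to the literature}

Approximation theorems for neural SDEs are mostly of two kinds. The results of \cite{CFK,KPT} approximate a given Markovian SDE by a neural SDE of the same dimension. The recent result of \cite{PIC} gives density of terminal laws for a structured architecture. Neither kind determines the joint laws of the price at several dates, on which exotic prices depend. In the negative direction, \cite{KLS} show that a class of finite-dimensional Markovian schemes is meagre among square integrable predictable processes. Meagreness does not exclude density, and so it does not imply a gap in prices. Markovian projection \cite{Gyongy}, invoked in \cite{CFK} for the rough Bergomi model, matches one-dimensional marginals. Theorem~\ref{thm:factor} matches joint laws.

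The closest work on model-free bounds that we know is by Dolinsky and Neufeld \cite{DN}. They show that for a large class of stochastic and rough volatility models, the super-replication price equals the model-free one. Their supremum runs over equivalent martingale measures, under which the drift of the volatility may depend on the path of the price. The architecture of \cite{CFK} fixes an autonomous factor under the pricing measure, and we show that the conclusion then fails. For pure local volatility, limits remain Markov under suitable assumptions \cite{Lowther}; a stochastic factor removes that obstruction.

Several tools are borrowed. The no-crossing property of diffusion prices was used by Bergman, Grundy and Wiener \cite{BGW} and by Hobson \cite{Hobson} to prove monotonicity and convexity of option prices. Lemma~\ref{lem:borell} is a martingale form of Borell's inequality \cite{Borell}, obtained from the function used by Mossel and Neeman \cite{MN}; see \cite{Eldan,IV} for related stochastic and Bellman function arguments. Testing a process against a correlated copy of itself is an idea of Tsirelson \cite{Tsirelson}. The curtain couplings are due to Beiglb\"ock and Juillet \cite{BJ}, and their optimality for the variance swap appears in \cite{HT}.

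The paper is organized as follows. Section~\ref{sec:model} contains the model and the positive results, and Section~\ref{sec:tools} collects three tools. Sections~\ref{sec:sharp}, \ref{sec:tree} and \ref{sec:swap} treat the sharp bound, binary trees and variance swaps. Section~\ref{sec:bayes} draws the consequences for Bayesian calibration, Section~\ref{sec:mod} gives a modification that closes the gap, and Section~\ref{sec:concl} concludes.

\section{The price laws of neural SDEs}\label{sec:model}

Let the interest rate be zero. Fix $s_0>0$ and dates $0=t_0<t_1<\dots<t_n=T$ with $n\ge2$. Let $\cM$ be the set of laws of nonnegative martingales $(X_1,\dots,X_n)$ with mean $X_0=s_0$. We use the Wasserstein distance $\cW$ associated with the $\ell^1$-norm. All laws in $\cM$ have the same first absolute moment. Hence $\cW$ metrizes weak convergence on $\cM$, and convergent sequences are uniformly integrable. All closures are taken in $\cM$.

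Let $B,U$ be independent Brownian motions under $\Q$, let $\rho\in[-1,1]$, and put $W=\rho B+\sqrt{1-\rho^2}\,U$. The model of \cite{CFK} is
\begin{equation}\label{eq:nsde}
\begin{aligned}
\dd S_t&=\sigma(t,S_t,V_t,\theta)S_t\dd W_t, & S_0&=s_0,\\
\dd V_t&=b(t,V_t,\theta)\dd t+\sigma^V(t,V_t,\theta)\dd B_t, & V_0&=0,
\end{aligned}
\end{equation}
where $\sigma,b,\sigma^V$ are neural networks with weights $\theta$. We take one hidden layer of arbitrary width and the activation $\tanh$. Write $P_\theta\in\cM$ for the law of $(S_{t_1},\dots,S_{t_n})$, and $\cA_\rho$ for the closure of all these laws.

We compare \eqref{eq:nsde} with a much larger class. Let $\zeta$ be uniform on $[0,1]$ and independent of $(B,U)$. Let $(\cG_t)$ be generated by $\zeta$ and $B$, and let $(\cF_t)$ be generated by $\zeta$ and all Brownian motions in use. An \emph{exogenous model with correlation $\rho$} is an equation
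\begin{equation}\label{eq:exo}
\dd S_t=\sigma_t(S_t)S_t\dd W_t,\qquad S_0=s_0,
\end{equation}
where $\sigma_t(s)$ is a $(\cG_t)$-predictable functional of $(\zeta,B)$ that is bounded and Lipschitz in $s$, with deterministic constants. Its unique solution is a positive square integrable martingale. Every system \eqref{eq:nsde} with bounded Lipschitz coefficients is of this form, whatever the depth of the networks. Further factors, independent of $(B,U)$, can be encoded in $\zeta$.

\subsection{Approximation capacity of a single factor}

\begin{theorem}\label{thm:factor}
The set $\cA_\rho$ is the closure of the laws of all exogenous models with correlation $\rho$. It is convex, and $\cA_{\rho'}\subset\cA_\rho$ whenever $|\rho'|\le|\rho|$.
\end{theorem}

\begin{remark}
Truncating the volatility shows that $\cA_\rho$ contains the joint laws of the Heston and rough Bergomi models with correlation $\rho$, whenever the price is a true martingale. If $\sigma$ is made positive by a softplus output, as in the experiments of \cite{CFK}, one should require $\sigma\ge0$ in \eqref{eq:exo} as well. All our results remain valid, since the later constructions use nonnegative volatilities.
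\end{remark}

\begin{proof}
We must approximate a given exogenous model by neural SDEs.

\emph{Step 1: finite schemes.} A finite scheme consists of finitely many consecutive stages of lengths $h_j$, with the price recorded at the ends of $n$ of them. It carries integer labels
\[
\ell_0=0,\qquad \ell_j=q\ell_{j-1}+\#\{i:\Delta_jB>c_{j,i}\},
\]
where $\Delta_jB$ is the increment of $B$ over stage $j$ and $c_{j,1}<\dots<c_{j,q-1}$ are thresholds. During stage $j$ the price solves $\dd S=\sigma_j(S,\ell_{j-1})S\dd W$, with $\sigma_j(\cdot,\ell)$ bounded and Lipschitz.

The coefficient in \eqref{eq:exo} is a predictable process with values in the set of $L$-Lipschitz functions bounded by $L$, for some $L$. This set is compact for locally uniform convergence. So the coefficient is a limit in $\dd t\otimes\dd\Q$-measure of predictable step processes with finitely many values in this set. Each event in $\cG_t$ is approximated in probability by finite unions of boxes in $\zeta$ and the increments of $B$ on a fine grid up to $t$. We may thus assume that the step processes depend on such boxes only. The solutions converge in probability, by stopping when $S$ is large and applying Gr\"onwall's lemma. Finally, $\zeta$ can be generated by the increment of $B$ over an extra initial stage with zero volatility. It therefore suffices to approximate finite schemes.

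\emph{Step 2: storing the label in $V$.} Assign to the stages disjoint time intervals, in order, so that the stages between recordings $k-1$ and $k$ lie in $(t_{k-1},t_k)$. Split each interval into an active part and a subsequent pause. Choose a smooth $a_j\ge0$ supported in the $j$th active part with $\int a_j^2\dd t=h_j$. Let $\chi\ge0$ be Lipschitz, equal to $1$ on $[-\frac14,\frac14]$ and to $0$ outside $[-\frac12,\frac12]$. On the $j$th active part put
\[
b=0,\qquad \sigma^V=\varepsilon a_j(t),\qquad \sigma(t,s,v)=a_j(t)\sum_\ell\chi(v-\ell)\sigma_j(s,\ell).
\]
In the clock $\int a_j^2\dd t$, the integrals $\int a_j\dd B$ and $\int a_j\dd W$ are Brownian motions with correlation $\rho$. We let them drive stage $j$ of the scheme.

Outside the active parts put $\sigma=\sigma^V=0$. There is a nondecreasing step function $G_j$ on $\R$ such that
\[
G_j(\ell+\varepsilon x)=q\ell+\#\{i:x>c_{j,i}\}
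\]
for all labels $\ell$ of stage $j$ and all $|\varepsilon x|<\frac12$. Choose increasing diffeomorphisms $G_j^\delta$, equal to the identity outside a compact set, which converge to $G_j$ at its continuity points as $\delta\to0$. The isotopy $(1-u)\,\mathrm{id}+uG_j^\delta$, $u\in[0,1]$, shows that $G^\delta_j$ is the flow across the $j$th pause of a smooth compactly supported vector field. We take this field as $b$.

Consider the event that $\varepsilon|\int a_j\dd B|$ stays below $\frac18$ in every active part. Its probability tends to $1$ as $\varepsilon\to0$. Fix $\varepsilon$. The increments almost surely avoid the thresholds. So on this event, by induction on $j$, the value of $V$ at the start of stage $j$ converges almost surely to $\ell_{j-1}$ as $\delta\to0$. For small $\delta$, the factor therefore stays within $\frac14$ of the correct label in every active part, and the recorded prices equal those of the scheme.

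\emph{Step 3: networks.} The coefficients just built are bounded and Lipschitz. They are locally uniform limits of networks \cite{Hornik}. Stopping on leaving a large ball and applying Gr\"onwall's lemma shows that the solutions converge in probability. This proves the first claim.

Convexity follows by letting $\zeta$ choose between two models. If $|\rho'|\le|\rho|\ne0$, generate from $\zeta$ a Brownian motion $B^\perp$ and an independent uniform variable. Put $c=\rho'/\rho$ and $B'=cB+\sqrt{1-c^2}B^\perp$. Then $(W,B')$ has correlation $\rho'$. So every exogenous model with correlation $\rho'$ can be realized as one with correlation $\rho$.
\end{proof}

\subsection{Distance to an arbitrary martingale law}

\begin{theorem}\label{thm:rate}
For every $P\in\cM$ with finite variances,
\[
\cW(P,\cA_\rho)\le\sqrt{2(1-|\rho|)}\,\sum_{k=1}^n\sqrt{\Var_PX_k}\le\arccos|\rho|\,\sum_{k=1}^n\sqrt{\Var_PX_k}.
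\]
Moreover $\cA_{1}=\cA_{-1}=\cM$.
\end{theorem}

\begin{proof}
Assume $\rho\ge0$. Realize $X_k$ recursively as the quantile transform of $B_{t_k}-B_{t_{k-1}}$ for the conditional law of $X_k$ given $X_1,\dots,X_{k-1}$. Then
\[
\hat X_t=E[X_n\mid\cG_t]=s_0+\int_0^tH_u\dd B_u
\]
is a nonnegative martingale with $\hat X_{t_k}=X_k$. Let $H^L$ be $H$ truncated at $\pm L$, and let $\delta<s_0$. Consider the exogenous model $\sigma_t(s)=H^L_t/\max(s,\delta)$. Let $\tau$ be the first time $S$ hits $\delta$, and put $D=S-\hat X$. On $\{\tau\le t_k\}$, nonnegativity gives
\[
E[|D_{t_k}|\mid\cF_\tau]\le S_\tau+\hat X_\tau\le2\delta+|D_\tau|.
\]
Before $\tau$ we have $\dd S=H^L\dd W$. Hence
\[
E|D_{t_k}|\le2\delta+E|D_{\tau\wedge t_k}|\le2\delta+\Big(E\int_0^{t_k}\big((H^L_t)^2-2\rho H^L_tH_t+H_t^2\big)\dd t\Big)^{1/2}.
\]
As $L\to\infty$ and $\delta\to0$, this tends to $(2(1-\rho)\Var X_k)^{1/2}$. Theorem~\ref{thm:factor} gives the first inequality, and $2(1-\cos\alpha)\le\alpha^2$ gives the second. For general $P\in\cM$, stopping $\hat X$ at a high level gives bounded martingales that converge in $L^1$. So laws with finite variances are dense, and $\cA_{\pm1}=\cM$.
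\end{proof}

\section{Noise stability, twins and exit moves}\label{sec:tools}

For $r\in[0,1)$, call two continuous local martingales $A,A'$ \emph{$r$-correlated} if for all $s<t$
\begin{equation}\label{eq:corr}
\big(\langle A,A'\rangle_t-\langle A,A'\rangle_s\big)^2\le r^2\big(\langle A\rangle_t-\langle A\rangle_s\big)\big(\langle A'\rangle_t-\langle A'\rangle_s\big).
\end{equation}
Equivalently, the densities of the brackets satisfy the same inequality. Let $\Phi,\varphi$ be the standard normal distribution function and density. Let $(Z,Z')$ be a standard normal pair with correlation $r$ and density $\varphi_r$. Define the continuous function
\[
J_r(a,a')=\begin{cases}\Q\big(\Phi(Z)\le a,\ \Phi(Z')\le a'\big),&(a,a')\in(0,1)^2,\\ \min(a,a'),&\text{otherwise.}\end{cases}
\]
Then $J_r\le\min$, strictly on the open square. Sheppard's formula states that $J_r(\frac12,\frac12)=\frac12-\frac1{2\pi}\arccos r$.

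\begin{lemma}\label{lem:borell}
If $A,A'$ are $r$-correlated continuous martingales, then $J_r(A,A')$ is a supermartingale. If moreover $A_0=\frac12$ and $A'_t\in\{0,1\}$, then $E|A_t-A'_t|\ge\frac1\pi\arccos r$.
\end{lemma}

\begin{proof}
On the open square, with $x=\Phi^{-1}(a)$ and $y=\Phi^{-1}(a')$, we have $\partial_{a'}J_r=\Phi\big((x-ry)/\sqrt{1-r^2}\big)$ and
\[
\partial_{aa}J_r=-\frac{r\varphi_r(x,y)}{\varphi(x)^2},\qquad\partial_{aa'}J_r=\frac{\varphi_r(x,y)}{\varphi(x)\varphi(y)},\qquad\partial_{a'a'}J_r=-\frac{r\varphi_r(x,y)}{\varphi(y)^2}.
\]
By It\^o's formula and \eqref{eq:corr}, the drift of $J_r(A,A')$ is nonpositive there. Starting from any time, we thus have the supermartingale inequality up to the first time the pair is outside the open square. At that time $J_r=\min$. The inequality extends beyond it because $J_r\le\min$ and $\min$ is concave.

If $A'_t\in\{0,1\}$, then $|A_t-A'_t|=A_t+A'_t-2J_r(A_t,A'_t)$. Its expectation is at least $E[\frac12+A_0'-2J_r(\frac12,A_0')]$. The function $a'\mapsto\frac12+a'-2J_r(\frac12,a')$ is convex on $[0,1]$ and has zero derivative at $\frac12$, where its value is $\frac1\pi\arccos r$.
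\end{proof}

\paragraph{Twins.} Fix an exogenous model with $|\rho|<1$, a further independent Brownian motion $U'$, and a stopping time $\tau$. The \emph{twin} $S'$ solves \eqref{eq:exo} with the same $\zeta$ and $B$, but with $U$ replaced by $U'_{t\wedge\tau}+U_t-U_{t\wedge\tau}$. By L\'evy's characterization, $S'$ has the same law as $S$. Up to $\tau$ the two prices are $\rho^2$-correlated. After $\tau$ they solve the same equation with the same noise. By pathwise uniqueness they stay together once they meet, so they do not cross. The same reasoning shows that solutions of \eqref{eq:exo} are nondecreasing in their initial value.

\paragraph{Exit moves.} Let $F\subset[0,\infty)$ be finite. The \emph{exit move to $F$} sends a point $x$ of the convex hull of $F$ to its two neighbours in $F$, with mean $x$. It fixes the points of $F$ and those outside the hull. This is the elementary step of the Chacon--Walsh embedding \cite{CW}.

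Run \eqref{eq:exo} over any time interval with $\sigma(s)=K\dist(s,F)/s$ on the hull and $\sigma=0$ elsewhere. By Brownian scaling and martingale convergence, its transition kernel converges to the exit move as $K\to\infty$. By the no-crossing property all these kernels are $1$-Lipschitz in $x$ for $\cW$. So exit moves can be concatenated, with the joint laws converging. The set $F$ may also be chosen among finitely many according to the information in $\cG$ at the start of the interval.

\section{A sharp correlation-dependent price bound}\label{sec:sharp}

By scaling we may take $s_0=10$. In this section put $X=X_1-s_0$ and $Y=X_2-s_0$. Let
\[
C_+=\{-3,1\},\quad C_-=\{-1,3\},\quad D_+=\{-4,4\},\quad D_-=\{-8,8\}.
\]
Let $d(x,y)$ be the $\ell^1$-distance from $(x,y)$ to the set $(C_+\times D_+)\cup(C_-\times D_-)$. We consider the payoff
\[
\Psi=(|X|-1)^++10\,d(X,Y).
\]
For $\alpha\in[0,\frac\pi2]$ define $P^\alpha\in\cM$ as follows. Draw a fair sign $N$. Put $X=-3N$ with probability $\frac\alpha{2\pi}$, and $X=N$ otherwise. Let $Y\in D_N$ have conditional mean $X$, and keep the price constant afterwards. Then $d=0$ almost surely and $E_{P^\alpha}\Psi=\alpha/\pi$. In particular the minimal price of $\Psi$ over $\cM$ is $0$.

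\begin{theorem}\label{thm:arccos}
For every $\rho\in[-1,1]$,
\[
\min_{P\in\cA_\rho}E_P\Psi=\frac{\arccos|\rho|}{\pi}.
\]
Moreover, $P^\alpha\in\cA_\rho$ if and only if $|\rho|\ge\cos\alpha$.
\end{theorem}

\begin{remark}
Since $\Psi$ is $11$-Lipschitz, $\cW(P^0,\cA_\rho)\ge\frac{1}{11\pi}\arccos|\rho|$. So the order in Theorem~\ref{thm:rate} is optimal. There is also a calibrated version. The law of $(X,Y)$ under $P^\alpha$ is the only martingale coupling of its marginals with $E\,d(X,Y)=0$. In a market with these marginals, the model-free lower bound for the option $d(X,Y)$ is therefore reached by neural SDEs exactly when $|\rho|\ge\cos\alpha$.
\end{remark}

\begin{proof}
\emph{Step 1: attainment.} Let $\rho=\cos\alpha$ and $u=t_1/2$. On $[0,u)$ let
\[
S_t-s_0=2\Phi\big(W_t/\sqrt{u-t}\big)-1.
\]
This is a local volatility model that ends at $\sgn W_u$. Its coefficient is smooth on $[0,u)\times(s_0-1,s_0+1)$. Cutting it off outside large compact subsets gives exogenous models whose values at $u$ converge in probability.

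Put $N=\sgn B_u$. By Sheppard's formula, $\sgn W_u=-N$ with probability $\alpha/\pi$, and by symmetry this event is independent of $N$. On $[u,t_1]$ make the exit move to $s_0+C_N$. It fixes $N$, and sends $-N$ to $N$ or $-3N$ with equal probabilities. On $[t_1,t_2]$ make the exit move to $s_0+D_N$. The resulting law is $P^\alpha$, so $P^\alpha\in\cA_{\cos\alpha}$.

By Theorem~\ref{thm:factor}, both claims now follow if $E\Psi\ge\frac1\pi\arccos|\rho|$ in every exogenous model with $|\rho|<1$. Fix such a model.

\emph{Step 2: the factor has to choose a sign.} Restart the equation at time $t_1$ from $s_0+x$. Let $\kappa(x,\cdot)$ be the conditional law of the resulting $S_{t_2}-s_0$ given $\cG_{t_1}$. This kernel has mean $x$ and is stochastically nondecreasing in $x$, hence continuous in $x$ for $\cW$. The increments of $(B,U)$ after $t_1$ are independent of $\cF_{t_1}$. So $\kappa(X,\cdot)$ is the conditional law of $Y$ given $\cF_{t_1}$. Put
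\[
e_\pm(x)=\dist(x,C_\pm)+\int\dist(y,D_\pm)\,\kappa(x,\mathrm dy).
\]
We claim that
\begin{equation}\label{eq:conflict}
e_+(x)+e_-(x')\ge\tfrac54\qquad\text{for all }x,x'.
\end{equation}
Suppose $x'\le x$. For all $y$,
\[
\dist(y,D_+)\ \ge\ (y-4)^+\ \ge\ \tfrac{y+8}4-\dist(y,D_-).
\]
The second inequality holds because $(y-4)^+-\frac{y+8}{4}$ is $1$-Lipschitz and vanishes on $D_-$. Monotonicity of $\kappa$ and $x'\ge-3-\dist(x',C_-)$ now give
\[
e_+(x)\ge\int(y-4)^+\kappa(x',\mathrm dy)\ge\frac{x'+8}4-\int\dist(y,D_-)\,\kappa(x',\mathrm dy)\ge\frac54-e_-(x').
\]
If $x'\ge x$, use $(-4-y)^+$ and $x'\le3+\dist(x',C_-)$ instead. This proves \eqref{eq:conflict}.

Let $N=+1$ if $\inf e_+\le\inf e_-$, and $N=-1$ otherwise. Then $N$ is $\cG_{t_1}$-measurable and $\inf e_{-N}\ge\frac58$.

\emph{Step 3: the sign cannot predict the price well.} Let $\bar X$ be a point of $C_+\cup C_-$ nearest to $X$, and let $I$ be the sign with $\bar X\in C_I$. Write $d=d(X,Y)$. Then $|X-\bar X|\le d$ and
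\[
|X-\bar X|+\dist(Y,D_I)\le5d.
\]
Indeed, the left side equals $d$ if the distance $d$ is attained in $C_I\times D_I$. Otherwise $d\ge1$, and the left side is at most $d+4$. Taking expectations gives $E\,e_I(X)\le5Ed$, and so $\Q(I\ne N)\le8Ed$. Since $|\bar X-I|=2(|\bar X|-1)^+$, we have $|X-I|\le2(|X|-1)^++3d$. Therefore
\[
E|X-N|\le2E(|X|-1)^++19\,Ed\le2E\Psi.
\]
Finally put $A_t=\frac12(1+S_t-s_0)$ and $A'_t=\Q(N=1\mid\cF_t)=\Q(N=1\mid\cG_t)$. Up to their initial values, $A$ is an integral against $W$ and $A'$ is an integral against $B$. So they are $|\rho|$-correlated, and Lemma~\ref{lem:borell} gives $E|X-N|=2E|A_{t_1}-A'_{t_1}|\ge\frac2\pi\arccos|\rho|$.
\end{proof}

\section{Binary trees}\label{sec:tree}

Call $P\in\cM$ \emph{binary} if every history $(X_1,\dots,X_{k-1})$ has at most two successors. These are the laws of complete markets. Let $F_k$ be the support of $X_k$. We say that $P$ \emph{jumps over a node} if, for some $k$, a history has successors $l<u$ with $F_k\cap(l,u)\ne\emptyset$.

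\begin{theorem}\label{thm:tree}
Let $|\rho|<1$. A binary law belongs to $\cA_\rho$ if and only if it does not jump over a node. In that case it is a limit of local volatility models.
\end{theorem}

\begin{remark}
Thus a stochastic factor with $|\rho|<1$ adds no complete market to those given by local volatility, whereas $|\rho|=1$ gives all of them.
\end{remark}

\begin{proof}
If $P$ does not jump over a node, its $k$th step is the exit move to $F_k$. This proves sufficiency and the last claim.

Conversely, let $P\in\cA_\rho$. Suppose that a history $h$ up to date $k-1$ has successors $l<u$, and that another such history $h'$ has a successor $y\in(l,u)$. Take exogenous models whose laws converge to $P$. In each, take the twin for which $\tau$ is the first meeting time of the two prices in $[t_{k-1},t_k]$, with $\tau=t_k$ if they do not meet. Observe the pair at the times $t_0,\dots,t_{k-1},\tau,t_k$, and pass to a weak limit along a subsequence.

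By uniform integrability, the limit is a two-dimensional martingale $(X_j,X'_j)$, indexed by $j=0,\dots,k-1,*,k$. With the index $*$ omitted, each coordinate follows $P$ up to date $k$. The following properties also pass to the limit.
\begin{enumerate}
\item[(a)] For all affine $f,g$, the process $J_{\rho^2}(f(X_j),g(X'_j))$, $j=0,\dots,k-1,*$, is a supermartingale.
\item[(b)] $X_k-X'_k=X_*-X'_*$ and $(X_k-X_*)(X_*-X'_*)=0$.
\item[(c)] $E|X_k-X'_k|=E|X_{k-1}-X'_{k-1}|$.
\end{enumerate}
Here (a) is Lemma~\ref{lem:borell}. Properties (b) and (c) hold because the twins never cross after $t_{k-1}$ and coincide after meeting.

Consider a step covered by (a), and a joint history from which each coordinate can take two values, with its current value strictly between them. We claim that all four combinations have positive conditional probability. Let $f,g$ map the two pairs of values onto $\{0,1\}$, in any order. Let $a,a'\in(0,1)$ be the conditional probabilities that $f=1$ and that $g=1$. By (a), the probability that $f=g=1$ is at most $J_{\rho^2}(a,a')<a$. So $\{f=1,g=0\}$ has positive probability, which proves the claim. If one coordinate has a single successor, all combinations occur trivially. By induction, the event $\Omega_0$ that the two histories are $h$ and $h'$ has positive probability.

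On $\Omega_0$ we have $(X_k,X'_k)=(X_*,X'_*)$. If $X_*\ne X'_*$, this is (b). If $X_*=X'_*$, then $X_k=X'_k$ is a common successor of $h$ and $h'$. There is at most one such point, so $X_k$ equals its conditional expectation $X_*$.

The claim therefore applies on $\Omega_0$ to the step from $k-1$ to $k$. Both $(l,y)$ and $(u,y)$ occur, so $X_k-X'_k$ takes both strict signs. Jensen's inequality is then strict on $\Omega_0$, which contradicts (c).
\end{proof}

\section{Variance swaps}\label{sec:swap}

Let $n=2$ and write $(X,Y)=(X_1,X_2)$. Let $\cM(\mu,\nu)\subset\cM$ be the compact set of laws with marginals $\mu,\nu$. The first squared log-return of a variance swap is priced by $\mu$, so the model risk lies in
\[
c(X,Y)=\log^2(Y/X).
\]
We assume that $\mu,\nu$ are atomless laws on $(0,\infty)$ with mean $s_0$ which integrate $\log^2$, and we use the following conditions.
\begin{enumerate}
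\item[(H1)] $\int(y-k)^+\nu(\mathrm dy)>\int(x-k)^+\mu(\mathrm dx)$ for all $k>0$, and $\nu(k,\infty)>\mu(k,\infty)$ for large $k$.
\item[(H2)] There is $\gamma>1$ such that $\mu(0,k]\le\nu(0,k]^\gamma$ for small $k$.
\item[(H3)] $\limsup_{p\to\infty}p^{-1}\log\|X\|_p\in(0,\infty]$ for $X\sim\mu$.
\end{enumerate}
\emph{Black-Scholes marginals} are lognormal with log-variances $0<v_1<v_2$. They satisfy all three conditions, with any $\gamma\in(1,v_2/v_1)$. The tail conditions also hold for power tails at $0$ and $\infty$ whose exponents decrease strictly with maturity.

\begin{theorem}\label{thm:swap}
Let $|\rho|<1$.
\begin{enumerate}
\item[(i)] Under (H1)--(H3), no maximizer of $E_Pc$ over $\cM(\mu,\nu)$ belongs to $\cA_\rho$.
\item[(ii)] For Black-Scholes marginals, no minimizer belongs to $\cA_\rho$ either.
\end{enumerate}
\end{theorem}

The gap is already visible with finitely many quotes.

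\begin{corollary}\label{cor:swap}
Fix Black-Scholes marginals and $\bar\rho<1$. There is $\varepsilon>0$ such that for every sufficiently large cap $L$ there are finitely many calls and a tolerance with the following property. Every neural SDE with $|\rho|\le\bar\rho$ that fits these calls within the tolerance satisfies
\[
\min_{\cM(\mu,\nu)}E[c\wedge L]+\varepsilon\ \le\ E_{P_\theta}[c\wedge L]\ \le\ \max_{\cM(\mu,\nu)}E[c\wedge L]-\varepsilon.
\]
\end{corollary}

The proof shows that twins of an optimizer would have to coincide too often in a tail of $\mu$. We first construct twins for a limit law. Throughout, $r=\rho^2$.

\subsection{Twins in the limit}

\begin{lemma}\label{lem:twin}
For $P\in\cA_\rho$ with $|\rho|<1$ there are pairs $(X,Y)$ and $(X',Y')$, both with law $P$, such that
\[
E[(Y,Y')\mid X,X']=(X,X'),\qquad(X-X')(Y-Y')\ge0.
\]
Moreover, $(X,X')$ is distributed as the terminal value of a pair $(S,S')$ of $r$-correlated, uniformly integrable, continuous martingales on $[0,\infty)$ started at $(s_0,s_0)$.
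\end{lemma}

\begin{proof}
Take exogenous models, indexed by $j$, whose laws converge to $P$, and their twins with $\tau=t_1$. Any limit point of the values at $t_1,t_2$ has the first properties.

Run the $j$th pair on $[0,t_1]$ in the clock $\langle S\rangle+\langle S'\rangle$, and keep it constant after the final value $\tau^j$ of this clock. We obtain continuous martingales $Z^j$ whose bracket matrices $\Sigma^j$ have $1$-Lipschitz entries. The pairs $(Z^j,\Sigma^j)$ are tight, by the Burkholder--Davis--Gundy inequality and Kolmogorov's criterion. The $\tau^j$ are tight too. Indeed, the bracket of a nonnegative continuous martingale started at $s_0$ is stochastically dominated by the time a Brownian motion needs to get from $s_0$ to $0$.

Let $(Z,\Sigma,\tau^\infty)$ be a joint limit along a further subsequence. All moments of $Z^j_t$ are bounded uniformly in $j$, so $Z$ and $ZZ^\top-\Sigma$ are martingales. Inequality \eqref{eq:corr} passes to the limit. The process $Z$ is constant after $\tau^\infty$, and its terminal value has the law of $(X,X')$. It is nonnegative and its terminal value has mean $(s_0,s_0)$, so it is uniformly integrable.
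\end{proof}

\begin{lemma}\label{lem:moments}
Let $(X,X')$ be as in Lemma~\ref{lem:twin}.
\begin{enumerate}
\item[(a)] For $p>1$ and $p^*=\max(p,\frac p{p-1})$,
\[
\|X-s_0\|_p\le\frac{p^*-1}{\sqrt{1-r^2}}\,\|X-X'\|_p.
\]
\item[(b)] Suppose that $X$ and $1/X$ have all moments. Fix an integer $a\ge2$ with $\frac{a-1}a>r^2$. For all large $p$, with $K=(p+1)/\sqrt{1-r^2}$,
\[
E[X^{-p}]\le s_0^{-p}+K^aE\big[(X\vee X')^a(X\wedge X')^{-p-a}\one_{\{X\ne X'\}}\big].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:corr}, $\dd\langle S-S'\rangle\ge(1-r^2)\dd\langle S\rangle$. Apply Burkholder's inequality in continuous time \cite{Wang}: if $A,A'$ are continuous martingales started at $0$ and $\langle A'\rangle-\langle A\rangle$ is nondecreasing, then $\sup_t\|A_t\|_p\le(p^*-1)\sup_t\|A'_t\|_p$.

(b) Put $M=S\vee S'$, $m=S\wedge S'$ and $z=M/m\ge1$. Define
\[
h(z)=(1+K(z-1))^a,\qquad g=h-2,\qquad H(M,m)=m^{-p}g(z).
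\]
We show that $H(M,m)$ is a submartingale. By Tanaka's formula, $M$ and $m$ have $r$-correlated martingale parts. Their finite variation parts are $\Lambda$ and $-\Lambda$, where $\Lambda$ is nondecreasing and grows only on $\{z=1\}$. In It\^o's formula the coefficient of $\dd\Lambda$ is
\[
H_M-H_m=m^{-p-1}\big(2g'(1)+pg(1)\big)=m^{-p-1}(2aK-p)\ge0.
\]
The second derivatives $H_{MM},H_{Mm},H_{mm}$ equal $m^{-p-2}$ times, respectively,
\[
g'',\qquad-(p+1)g'-zg'',\qquad p(p+1)g+2(p+1)zg'+z^2g''.
\]
Since $H_{MM}>0$, the second order term is nonnegative as soon as $H_{MM}H_{mm}\ge r^2H_{Mm}^2$. Using $z\ge1$ and $g',g''\ge0$, we get
\[
m^{2p+4}\big(H_{MM}H_{mm}-r^2H_{Mm}^2\big)\ge\big[p(p+1)hh''-r^2(p+1)^2h'^2\big]+h''\big[(1-r^2)h''-2p(p+1)\big].
\]
The first bracket is nonnegative for large $p$, because $hh''=\frac{a-1}ah'^2$. The second is nonnegative because $h''\ge2K^2$.

So $H(M,m)$ is a local submartingale. By Jensen's and Doob's inequalities, $\sup M$ and $\sup(1/m)$ have all moments, so it is dominated by an integrable random variable. Hence $EH(M_\infty,m_\infty)\ge-s_0^{-p}$. The claim follows from $g(z)\le-1+(Kz)^a\one_{\{z>1\}}$.
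\end{proof}

We also use an elementary bound. Let $\xi,\eta\ge0$ satisfy $\Q(\eta>R)\le C\,\Q(\xi>R)^\gamma$ for $R\ge R_0$, and let $1<\gamma'<\gamma$. Then
\begin{equation}\label{eq:tailmoment}
\|\eta\|_{\gamma'q}\le C'(1+\|\xi\|_q)\qquad\text{for all }q\ge1,
\end{equation}
with $C'$ independent of $q$. Indeed, put $R_1=R_0\vee\|\xi\|_q$. For $R\ge R_1$, Markov's inequality gives $\Q(\eta>R)\le C(R_1/R)^{\gamma q}$. Integrating, $E\eta^{\gamma'q}\le R_1^{\gamma'q}\big(1+\frac{C\gamma'}{\gamma-\gamma'}\big)$.

\subsection{The upper bound}

We need two results from \cite{BJ}. The first is their variational lemma (Lemma~1.11). If the payoff is dominated by a sum of integrable functions of $x$ and of $y$, an optimizer is concentrated on a set $\Gamma$ with the following property. No finitely supported measure on $\Gamma$ can be improved by one with the same marginals and the same conditional barycentres.

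The second concerns \emph{left-monotone} couplings. These are concentrated on a set that contains no three points $(x,y^-),(x,y^+),(x',y')$ with $x<x'$ and $y^-<y'<y^+$. For atomless $\mu$, such a coupling is concentrated on the graphs of two functions $l(x)\le x\le u(x)$ (Theorem~1.5 and Corollary~1.6). The same holds for \emph{right-monotone} couplings, defined with $x>x'$.

\begin{proof}[Proof of Theorem~\ref{thm:swap}(i)]
\emph{Step 1: structure of a maximizer.} If $y'=\lambda y^++(1-\lambda)y^-$ with $0<\lambda<1$ and $y^-<y^+$, then
\[
\lambda c(x,y^+)+(1-\lambda)c(x,y^-)-c(x,y')
\]
is strictly increasing in $x$, by strict concavity of the logarithm. So exchanging $\lambda\delta_{y^+}+(1-\lambda)\delta_{y^-}$ at $x$ with $\delta_{y'}$ at $x'>x$ raises the payoff. By the variational lemma, maximizers are left-monotone and minimizers are right-monotone.

Let $P$ be a maximizer. We restrict $x$ to a set of full $\mu$-measure on which either $l(x)=x=u(x)$, or $0<l(x)<x<u(x)$ and both points are charged, and on which
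\begin{equation}\label{eq:leftmon}
l(x')\notin(l(x),u(x))\qquad\text{for }x<x'.
\end{equation}
We may also assume that $l(x')\ne l(x)$ whenever $l(x)<x<x'$. To see this, attach to each value $\lambda=l(x)=l(x')<x<x'$ two rationals $q\in(\lambda,x)$ and $q'\in(x,x')$. Suppose that a larger such value $\tilde\lambda=l(\tilde x)=l(\tilde x')$ has the same rationals. Then $x<\tilde x'$ and $l(x)<l(\tilde x')<q<u(x)$, contradicting \eqref{eq:leftmon}. So there are countably many such values. Since $\nu$ is atomless, they occur only for a $\mu$-null set of $x$, which we discard.

\emph{Step 2: large prices can fall very far.} Fix $x$ and put $l=l(x)$. By \eqref{eq:leftmon}, points $z<l$ are sent into $(0,l]$, and points $z\in(l,x)$ are sent into $[l,\infty)$. Consequently
\begin{gather*}
\nu(l,\infty)\le\mu(l,\infty),\qquad\nu(0,l]\le\mu(0,l]+\mu(x,\infty),\\
\int(l-y)^+\nu(\mathrm dy)-\int(l-z)^+\mu(\mathrm dz)\le l\,\mu(x,\infty).
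\end{gather*}
By (H1), the first inequality shows that $l(x)$ is bounded. By (H1) and put-call parity, the left side of the third is a strictly positive continuous function of $l$. Hence $l(x)\to0$ as $x\to\infty$. For large $x$, (H2) then gives $\mu(0,l]\le\frac12\nu(0,l]$. The second inequality yields $\nu(0,l]\le2\mu(x,\infty)$, and (H2) gives
\begin{equation}\label{eq:fall}
\mu(0,l(x)]\le\big(2\mu(x,\infty)\big)^\gamma.
\end{equation}

\emph{Step 3: twins coincide in the tail.} Suppose $P\in\cA_\rho$, and take the twins of Lemma~\ref{lem:twin}. Given $(X,X')$, the variable $Y'$ equals $l(X')$ with positive probability, and $Y\ge l(X)$. On $\{X<X'\}$ we have $Y\le Y'$, hence $l(X)\le l(X')$. By Step~1 this forces $X\le l(X')$ almost surely on $\{X<X'\}$.

The variable $\mu(0,X]$ is uniform. So \eqref{eq:fall}, applied to both orders of $X$ and $X'$, gives for large $R$
\begin{equation}\label{eq:tail}
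\Q(X\ne X',\ X\vee X'>R)\le2\big(2\mu(R,\infty)\big)^\gamma.
\end{equation}
Fix $\gamma'\in(1,\gamma)$. Apply \eqref{eq:tailmoment} with $\xi=X$ and $\eta=|X-X'|$, and then Lemma~\ref{lem:moments}(a). We obtain
\[
1+\|X\|_{\gamma'q}\le Cq\,(1+\|X\|_q),\qquad q\ge1.
\]
Iterating from $q=1$ gives $\log(1+\|X\|_{(\gamma')^j})=O(j^2)$. Hence $\log\|X\|_p=O(\log^2p)$, which contradicts (H3).
\end{proof}

\subsection{The lower bound in the Black-Scholes model}

\begin{proof}[Proof of Theorem~\ref{thm:swap}(ii)]
A minimizer is right-monotone, and we repeat the three steps with the order reversed. For $u=u(x)$, points $z>x$ are sent to one side of $u$. Therefore
\begin{gather*}
\nu(0,u]\le\mu(0,u],\qquad\nu(u,\infty)\le\mu(u,\infty)+\mu(0,x],\\
\int(y-u)^+\nu(\mathrm dy)-\int(z-u)^+\mu(\mathrm dz)\le E[Y\one_{\{X\le x\}}]\le x.
\end{gather*}
For Black-Scholes marginals, $\nu(0,k]>\mu(0,k]$ for small $k$, and $\mu(k,\infty)\le\nu(k,\infty)^\gamma$ for large $k$. As before it follows that $u(x)\to\infty$ as $x\to0$, and that $\mu(u(x),\infty)\le(2\mu(0,x])^\gamma$ for small $x$. If the minimizer lies in $\cA_\rho$, its twins satisfy $X\ge u(X')$ on $\{X'<X\}$. Hence, for small $\varepsilon$,
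\[
\Q(X\ne X',\ X\wedge X'<\varepsilon)\le2\big(2\mu(0,\varepsilon)\big)^\gamma.
\]
So \eqref{eq:tailmoment} applies to $\xi=1/X$ and $\eta=\one_{\{X\ne X'\}}/(X\wedge X')$. Fix $1<\beta<\gamma'<\gamma$. Lemma~\ref{lem:moments}(b) and H\"older's inequality give, for large $p$,
\[
\|\xi\|_p^p\le s_0^{-p}+CK^a\|\eta\|_{\beta(p+a)}^{p+a}\le s_0^{-p}+CK^a\big(C'(1+\|\xi\|_{\beta(p+a)/\gamma'})\big)^{p+a}.
\]
Here $a$ is fixed, $K=O(p)$, and $\log\|\xi\|_q=qv_1/2+O(1)$. Taking logarithms,
\[
\frac{v_1}2p^2\le\frac\beta{\gamma'}\,\frac{v_1}2p^2+O(p),
\]
which is false for large $p$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:swap}]
Since $c\le2\log^2X+2\log^2Y$, the price $E_Pc$ is continuous on $\cM(\mu,\nu)$, and $E_P[c\wedge L]$ converges to it uniformly there. By Theorem~\ref{thm:swap}, on the compact set $\cA_{\bar\rho}\cap\cM(\mu,\nu)$ this price stays at distance at least $3\varepsilon$ from both bounds, for some $\varepsilon>0$. For large $L$ the same holds for $c\wedge L$, with $2\varepsilon$.

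Suppose that the assertion fails for such an $L$. Let the strikes exhaust a dense set and the tolerance tend to zero. We obtain violating neural SDEs whose marginals converge to $\mu$ and $\nu$. A subsequence of their laws converges to an element of $\cA_{\bar\rho}\cap\cM(\mu,\nu)$. The payoff $c\wedge L$ is bounded and continuous on $(0,\infty)^2$, so its prices converge too. This is a contradiction.
\end{proof}

\section{Consequences for Bayesian calibration}\label{sec:bayes}

Fix $\rho$, and let $\Pi_w$ be a distribution with strictly positive Lebesgue density on the weights of networks of width $w$. The posterior obtained in \cite{CFK} from a Gaussian prior and a Gaussian calibration error is of this kind. Let $\mathcal O\subset\cM$ be the open set of laws that price finitely many given calls inside given open bid-ask intervals.

\begin{proposition}
For every continuous payoff $\psi$ of linear growth, as $w\to\infty$,
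\[
\Pi_w\text{-}\esssup\{E_{P_\theta}\psi:P_\theta\in\mathcal O\}\ \uparrow\ \sup\{E_P\psi:P\in\cA_\rho\cap\mathcal O\}.
\]
As $|\rho|\uparrow1$, the right side increases to the model-free bound $\sup\{E_P\psi:P\in\mathcal O\}$.
\end{proposition}

\begin{proof}
The map $\theta\mapsto P_\theta$ is continuous, by Step~3 in the proof of Theorem~\ref{thm:factor}. So the essential supremum over the open set $\{\theta:P_\theta\in\mathcal O\}$ is a supremum. The families of networks increase with $w$, and their laws are dense in $\cA_\rho$. This gives the first claim. The second follows from Theorems~\ref{thm:factor} and \ref{thm:rate}, since laws with finite variances are dense in $\cM$.
\end{proof}

Thus $\cA_\rho$ describes exactly the widest range that the posterior can report. No choice of prior can place a credible interval outside the price range of $\cA_\rho$. For example, every posterior draw prices the option of Section~\ref{sec:sharp} at $\frac1\pi\arccos|\rho|$ or more.

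If $\rho$ is estimated too, the gap persists as long as $|\rho|$ stays away from $1$. This matters for the joint calibration of \cite{CFK}. The correlation is the same under the historical and the pricing measure, and continuous observation of a nondegenerate pair $(S,V)$ determines $|\rho|$ through the quadratic covariation. A time series can therefore narrow the range of exotic prices even if it reveals nothing about the coefficients at future dates.

\section{A possible modification of the architecture}\label{sec:mod}

The gap disappears if the drift of the factor receives the price as an input. The idea that a drift can steer the volatility according to the price path is that of \cite{DN}. By the labelling used above, a Markovian drift of a single factor is enough.

\begin{proposition}
If $b(t,V_t,\theta)$ in \eqref{eq:nsde} is replaced by $b(t,S_t,V_t,\theta)$, the resulting laws are dense in $\cM$ for every $\rho$.
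\end{proposition}

\begin{proof}
Realize $P\in\cM$ on Brownian increments as in Theorem~\ref{thm:rate}. Replace $X_k$ by the conditional expectation of $X_n$ given a fine finite partition of each of the first $k$ increments. This shows that finitely supported laws are dense. After inserting intermediate dates, such a law is binary. Label its nodes by integers, giving the root the label $0$ and the successors of $\ell$ labels in $\{2\ell,2\ell+1\}$.

Put $\sigma^V=0$, and use active parts and pauses as in Theorem~\ref{thm:factor}. In an active part, $V$ rests at a label $\ell$, and the price approximates the exit move to the successors of $\ell$. In the following pause the price rests, and $b$ moves $V$ from $\ell$ to the label of the successor near which the price lies. We use the same smooth time profile for all these motions. The motions from different labels are then disjoint in $(t,v)$, and the two motions from one label are separated in $s$. So a bounded Lipschitz $b$ realizes all of them. As the exit moves become exact, the laws converge to the given tree. Step~3 of Theorem~\ref{thm:factor} replaces the coefficients by networks.
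\end{proof}

\section{Conclusion}\label{sec:concl}

For neural SDEs with an autonomous factor, neither the dimension of the factor nor the size of the networks is the ultimate limit on robust price bounds. The limit is the correlation. At $|\rho|=1$ the bounds are the model-free ones. Below this value they are strictly narrower for some payoffs, by an amount of sharp order $\arccos|\rho|$, and the gap is present for variance swaps in the Black-Scholes market. It can be closed by one more input to the drift network.

Our results concern the SDE itself rather than a discretization with a fixed step. We have not quantified the gap in Theorem~\ref{thm:swap}. An intrinsic description of all laws in $\cA_\rho$, beyond binary trees and the family $P^\alpha$, also remains open.

\end{document}
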